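\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\tz}{\tilde{\mathbf{z}}}
\newcommand{\tW}{\tilde{W}}

\title{\LARGE\bf Noisy Two-timescale EXTRA on Large Hypercubes\\
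Solves the Semidefinite Relaxations of\\ Max-Cut and Related Quartic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-timescale EXTRA is known to approach stationarity when its dual step-size exceeds a threshold. We study it below that threshold, with a very small primal step-size and added Gaussian noise. The local objectives are polynomials of degree at most four whose average satisfies a growth condition. The network is a randomly weighted hypercube with polynomially many agents, or a randomly weighted path if the objectives are uniformly bounded in their coefficients and placed in random order. We prove that the agents form an approximate sample from a Gaussian whose mean and covariance approximately obey equations of Gaussian variational inference. For a class of even quartics that includes Max-Cut and phase retrieval, if the agents start at the origin and the noise is lowered linearly, their covariance follows the central path of the semidefinite relaxation. It solves the relaxation to any prescribed accuracy in polynomially many iterations. For Max-Cut, the signs of the local estimates then give cuts whose average value is, with high probability, at least $0.878$ times the optimum, although every cut corresponds to a strict local minimizer. The agents do not reach consensus in this regime, and the polynomial bounds have large degree.
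\end{abstract}

\section{INTRODUCTION}

We study the problem
\begin{align}\label{P1}
\min_{\x\in\R^p}\Big\{F(\x)=\frac1n\sum_{i=1}^n f_i(\x)\Big\},
\end{align}
where the possibly non-convex function $f_i$ is known only to agent $i$, and the agents communicate over a connected undirected graph $\mathcal G$. Two-timescale EXTRA (TT-EXTRA), due to Peng, Farokhi and Pu~\cite{peng}, extends EXTRA~\cite{shi} by separating the primal step-size $1/\beta$ from the dual step-size $\rho$. They show that the gradient and the disagreement vanish at a sub-linear rate when $\beta$ is large and $\rho$ exceeds a threshold, which grows with the smoothness constant and the inverse spectral gap. They also propose adding noise in order to leave saddle points. Behind this proposal lies a broader question: how good a solution can the method deliver in polynomial time?

Existing guarantees for distributed gradient methods are either local or global. Local results give first-order stationarity~\cite{hong17,alghunaim,ou}, with lower bounds in~\cite{sun}, or second-order stationarity, asymptotically~\cite{hong18,daneshmand} or in polynomial time with noise~\cite{tziotis,vlaski}. They say nothing about solution quality when $F$ has poor local minimizers. Global convergence is known for distributed annealing~\cite{swenson}, but that result is asymptotic, and NP-hardness stands in the way of a general polynomial bound. Disagreement among agents is also known to act as a smoothing or sharpness penalty in decentralized stochastic gradient descent~\cite{zhu,wang}.

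For hard polynomial problems, the best polynomial-time guarantees usually come from semidefinite relaxation. The standard example is the ratio $\alpha_{\rm GW}=0.87856\ldots$ of Goemans and Williamson for Max-Cut~\cite{gw}. Under the Unique Games Conjecture it is NP-hard to improve~\cite{kkmo,moo}. Gradient methods can solve such relaxations once the user has replaced the vector variable by a matrix~\cite{bm,li}. We know of no comparable guarantee for a distributed gradient method that is run on the original non-convex objective.

We show that noisy TT-EXTRA with small $\rho$ carries out both the relaxation and the randomized rounding by itself. There are four results.
\begin{itemize}
\item On every connected network and for all smooth $f_i$, the noise-free iterates oscillate as $\beta\to\infty$, and the amplitudes follow the gradient flow of a smoothed objective (Theorem~\ref{T1}).
\item For quartic $f_i$ with a growth condition on $F$, and on large networks satisfying a condition on the eigenmodes, the noisy iterates are close to a Gaussian sample with explicit mean and covariance dynamics (Theorem~\ref{T2}). Randomly weighted hypercubes satisfy the condition however the terms of $F$ are divided among the agents. Randomly weighted paths satisfy it for randomly ordered $f_i$ with bounded coefficients (Proposition~\ref{Pnet}).
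\item In the same setting, for the quartics in~\eqref{class}, a start at the origin and linear cooling solve the semidefinite relaxation in polynomially many iterations (Theorem~\ref{T3}).
\item For Max-Cut on a hypercube with polynomially many agents, the average cut held by the agents achieves the ratio $\alpha_{\rm GW}-\epsilon$ (Corollary~\ref{Ccut}).
\end{itemize}
These results describe what the iteration computes. Dedicated semidefinite solvers are far faster than our bounds.

Several ingredients are classical. Theorem~\ref{T1} is an application of the method of averaging~\cite{sanders}; averaging for damped and randomly forced waves is developed in~\cite{kuksin}. Smoothing by oscillation is used in extremum seeking~\cite{tan}, where the oscillation is injected from outside. Up to a factor of two in the covariance equation, our limiting dynamics are the Gaussian variational flow studied in~\cite{lambert}. The rounding inequality is that of~\cite{gw}. The main new step is to keep the number of agents polynomial in the time horizon, where Gr\"onwall's inequality would require exponentially many. We do this by using the covariance of the agents to bound the propagator that all oscillation modes share.

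\subsection{Notations}
Bold lowercase letters are vectors, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\iota=\sqrt{-1}$, and $\z^*$ is the conjugate transpose. Gradients in complex variables refer to the inner product $\re(\z^*\z')$. For a list $\x=(\x_1,\dots,\x_n)$ we put $\|\x\|_n^2=\frac1n\sum_i\|\x_i\|^2$ and $\nabla f(\x)=(\nabla f_i(\x_i))_i$, and $n\times n$ matrices act on the agent index. For a polynomial $f$, $|f|$ is the sum of the absolute values of its coefficients. The contraction of two indices of $\nabla^jf$ with a matrix $\Sigma$ is $\nabla^jf[\Sigma]$. Exponents written $O(1)$ are absolute constants.

\section{Noisy Two-timescale EXTRA}

Our conclusions concern the population of local estimates, in the following sense.

\begin{defi}
A list $(\x_1,\dots,\x_n)$ is \emph{$\epsilon$-close} to the Gaussian law $\Nor(\m,\Sigma)$ if:
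\begin{itemize}
\item $\|\frac1n\sum_i\x_i-\m\|\le\epsilon$ and $\|\frac1n\sum_i\x_i\x_i^T-\Sigma-\m\m^T\|\le\epsilon$ (moments);
\item for every intersection of two half-spaces, the fraction of the $\x_i$ in it differs from its Gaussian probability by at most $\epsilon$ (shape).
\end{itemize}
\end{defi}

\subsection{Algorithm}

\begin{algorithm}
\caption{Noisy TT-EXTRA}\label{alg}
\begin{algorithmic}[1]
\State Input: $\beta,\rho>0$, matrices $W,\tW$, a noise schedule $\tau(\cdot)\ge0$, initial points $\x_i^0$
\State $\y_i^0=\rho\sum_j(\tW_{ij}-W_{ij})\x_j^0$
\For{$r=0,1,2,\dots$ and each agent $i$}
\State Draw $\bm\xi_i^r\sim\Nor(0,I_p)$ independently
\State $\x_i^{r+1}=(1-\frac\rho\beta)\x_i^r+\frac\rho\beta\sum_j\tW_{ij}\x_j^r-\frac1\beta\big(\nabla f_i(\x_i^r)+\y_i^r\big)+\sqrt{2\tau(r/\beta)/\beta}\;\bm\xi_i^r$
\State Send $\x_i^{r+1}$ to the neighbors
\State $\y_i^{r+1}=\y_i^r+\rho\sum_j(\tW_{ij}-W_{ij})\x_j^{r+1}$
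\EndFor
\end{algorithmic}
\end{algorithm}

With $\tau\equiv0$, Algorithm~\ref{alg} is the iteration of~\cite{peng}. Iteration $r$ corresponds to the \emph{slow time} $t=r/\beta$.

\begin{remark}
Each agent keeps two vectors in $\R^p$ and sends one per iteration. No agent forms a matrix variable or evaluates a Hessian or a function value.
\end{remark}

\subsection{Assumptions}

\begin{assumption}\label{AM}
The matrices $W$ and $\tW$ are symmetric, and their off-diagonal entries vanish outside the edges of $\mathcal G$. Moreover $0\preceq\tW-W\preceq I_n-\tW\preceq I_n$, and the null spaces of $\tW-W$ and $I_n-\tW$ are spanned by the all-ones vector $\bm1$.
\end{assumption}

These are the conditions of~\cite{shi}, with $\tW\succ0$ weakened to $\tW\succeq0$. Let $0=\mu_0<\mu_1\le\dots\le\mu_{n-1}$ be the eigenvalues of $\tW-W$. Take eigenvectors, or \emph{modes}, with $v_0=\bm1$ and $\frac1n v_k^Tv_\ell$ equal to $1$ if $k=\ell$ and to $0$ otherwise. For a list $\x$ put $\hat\x_k=\frac1n\sum_iv_k(i)\x_i$. Then $\x_i=\sum_kv_k(i)\hat\x_k$ and $\|\x\|_n^2=\sum_k\|\hat\x_k\|^2$.

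\begin{assumption}\label{AF}
Each $f_i$ is a polynomial of degree at most four, and all agents start at a common point $\m^0$. For some $\Lambda\ge2$, the numbers $p$, $\|\m^0\|$, $|F|$ and $|f_i|/n$ are at most $\Lambda$, and
\[
\langle\nabla F(\x),\x\rangle\ge\|\x\|^2/\Lambda-\Lambda\qquad\text{for all }\x\in\R^p .
\]
\end{assumption}

Only the average $F$ has to grow. The individual $f_i$ may be unbounded below.

\begin{assumption}\label{AN}
Let $F_{k\ell}=\frac1n\sum_iv_k(i)^2v_\ell(i)^2f_i$ for $0\le k,\ell<n$. There are $\gamma\in(0,1]$ and $\delta\ge0$ such that:
\begin{itemize}
\item (Non-resonance) $|\sum_{k\ge1}q_k\sqrt{\mu_k}|\ge\gamma$ for every $q\in\mathbb Z^{n-1}$ with $1\le\sum_k|q_k|\le4$;
\item (Even sampling) $|F_{k\ell}|\le5\Lambda$ for all $k,\ell$, and $|F_{k\ell}-F|\le\delta$ when $\ell\notin\{k,n-k\}$.
\end{itemize}
\end{assumption}

The second condition says that each mode samples the local objectives evenly. It holds with $\delta=0$ whenever the modes have entries $\pm1$. Section~\ref{sec:par} constructs matrices that satisfy both conditions.

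\subsection{Convergence analysis for noisy TT-EXTRA}

We first identify the limit $\beta\to\infty$ on an arbitrary network. For amplitudes $\z=(\z_0,\dots,\z_{n-1})\in\R^p\times(\mathbb C^p)^{n-1}$ and phases $\theta=(\theta_0,\dots,\theta_{n-1})$ with $\theta_0=0$, define
\begin{align*}
X_i(\z,\theta)&=\sum_kv_k(i)\re(e^{\iota\theta_k}\z_k),\\
G(\z,\theta)&=\frac1n\sum_if_i(X_i)+\frac{\rho}{2n}\sum_{i,j}(I_n-\tW)_{ij}\langle X_i,X_j\rangle .
\end{align*}
With $\nu_k=\sqrt{\rho\mu_k}$, the \emph{smoothed objective} is the time average
\[
\Phi(\z)=\lim_{s_1\to\infty}\frac1{s_1}\int_0^{s_1}G(\z,s\nu)\,ds .
\]

\begin{thm}\label{T1}
Let Assumption~\ref{AM} hold, let each $\nabla f_i$ be $l$-Lipschitz, and let $\tau\equiv0$. Fix $\rho>0$, $T>0$ and $\x^0$. Let $\z(t)$ solve $\dot\z=-\nabla\Phi(\z)$ with $\z_k(0)=\hat\x_k^0$. Then
\[
\lim_{\beta\to\infty}\ \max_{0\le r\le\beta T}\big\|\x^r-X\big(\z(r/\beta),\,r\nu/\sqrt\beta\big)\big\|_n=0 .
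\]
If $\rho\lambda>l$, where $\lambda$ is the least positive eigenvalue of $I_n-\tW$, then $\sum_{k\ge1}\|\z_k(t)\|^2$ decays exponentially at rate at least $\rho\lambda-l$.
\end{thm}

The step-size conditions of~\cite{peng} imply $\rho\lambda>l$. In that regime the oscillations die out and $\Phi$ reduces to $F$. We now take $\rho$ small, so that they persist. For quartic $F$ and $\x\sim\Nor(\m,\Sigma)$, write $\Psi(\m,\Sigma)=\E F(\x)$ and
\begin{align*}
\g(\m,\Sigma)&=\E\nabla F(\x)=\nabla F(\m)+\tfrac12\nabla^3F(\m)[\Sigma],\\
S(\m,\Sigma)&=\E\nabla^2F(\x)=\nabla^2F(\m)+\tfrac12\nabla^4F[\Sigma].
\end{align*}
Then $\g=\nabla_\m\Psi$ and $S=2\nabla_\Sigma\Psi$. The limiting equations are
\begin{align}\label{ode}
\dot\m=-\g(\m,\Sigma),\qquad \dot\Sigma=\tau I_p-\tfrac12(S\Sigma+\Sigma S).
\end{align}

\begin{thm}\label{T2}
There is an absolute constant $c$ with the following property. Let Assumptions~\ref{AM}--\ref{AN} hold. Let $N\ge\Lambda$, let $T\le N$ and $\beta$ be positive integers, and let $\tau:[0,T]\to[1/N,N]$ be $N$-Lipschitz. Suppose that
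\begin{align}\label{cond}
n\ge N^c,\qquad\delta\le N^{-c},\qquad\rho\le N^{-c},\qquad\beta\ge\big(n/(\gamma\rho)\big)^c .
\end{align}
Then there is a random Lipschitz curve $(\m(t),\Sigma(t))$, $0\le t\le T$, starting at $(\m^0,0)$, for which the following statements hold.
\begin{itemize}
\item (Dynamics) With probability at least $1-1/N$, the curve satisfies both equations in~\eqref{ode} up to errors of norm at most $1/N$, for almost every $t$.
\item (Distribution) Fix an integer $r\in[\beta,\beta T]$ and put $t=r/\beta$. With probability at least $1-2/N$, the preceding statement holds, $\Sigma(t)\succ0$, and $\x^r$ is $(1/N)$-close to $\Nor(\m(t),\Sigma(t))$.
\end{itemize}
\end{thm}

With constant noise, this gives an averaged form of second-order stationarity.

\begin{cor}\label{Csec}
Let Assumptions~\ref{AM}--\ref{AN} hold, let $\tau\in(0,1]$ be constant, and let $\epsilon\in(0,1)$. There are $T\le N\le(\Lambda/(\tau\epsilon))^{O(1)}$ such that, under~\eqref{cond} and with probability at least $1-\epsilon$, the curve of Theorem~\ref{T2} satisfies
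\[
\|\g\|\le\epsilon,\qquad\Sigma\succ0,\qquad\|S-\tau\Sigma^{-1}\|\le\epsilon
\]
outside a set of times of measure $\epsilon T$. In particular $\E\nabla^2F\succeq-\epsilon I_p$ at those times.
\end{cor}

Our main result concerns objectives of the form
\begin{align}\label{class}
F(\x)=\frac12\x^TC\x+\frac14\sum_{j=1}^J\big((\av_j^T\x)^2-b_j\big)^2 ,
\end{align}
where $C$ is symmetric and may be indefinite. Here $F(\x)=H(\x\x^T)$ for the convex function
\[
H(Y)=\frac12\tr(CY)+\frac14\sum_{j=1}^J(\av_j^TY\av_j-b_j)^2 .
\]
The \emph{semidefinite relaxation} of~\eqref{P1} has value $H^\star=\min_{Y\succeq0}H(Y)\le\min F$. Its \emph{central path} consists of the minimizers $Y_\tau$ of $H(Y)-\frac{3\tau}2\log\det Y$.

\begin{thm}\label{T3}
Let Assumptions~\ref{AM}--\ref{AN} hold with $\m^0=0$ and $F$ as in~\eqref{class}. Suppose that $J$, $\|C\|$, $\|\av_j\|$ and $|b_j|$ are at most $\Lambda$, and that $\sum_j\av_j\av_j^T\succeq I_p/\Lambda$. Let $\epsilon\in(0,1)$ and $\tau_1=\epsilon/(3\Lambda)$. There are $\tau_0,T,N\le(\Lambda/\epsilon)^{O(1)}$, depending only on $\Lambda$ and $\epsilon$, with the following property. Let $\tau$ equal $\tau_0$ on $[0,T/2]$ and decrease linearly to $\tau_1$ on $[T/2,T]$, and let~\eqref{cond} hold. Then, with probability at least $1-\epsilon$:
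\begin{itemize}
\item (Central path) the curve of Theorem~\ref{T2} satisfies $\|3\Sigma(t)-Y_{\tau(t)}\|\le\epsilon$ on $[T/2,T]$;
\item (Distribution) $\x^{\beta T}$ is $\epsilon$-close to $\Nor(0,Y_{\tau_1}/3)$;
\item (Optimality) $H(Y)\le H^\star+\epsilon$, both for $Y=Y_{\tau_1}$ and for $Y=\frac3n\sum_i\x_i^{\beta T}(\x_i^{\beta T})^T$.
\end{itemize}
\end{thm}

The starting point is itself a stationary point of $F$, and no assumption is made about the local minimizers of $F$.

\section{Proofs of Theorems~\ref{T2} and~\ref{T3}}

We change to variables that move slowly, and show that all modes obey nearly the same linear equation. The lemmas, Theorem~\ref{T1} and Corollary~\ref{Csec} are proved in the appendix.

Throughout, $P$ denotes a positive quantity bounded by $N^{O(1)}$, and $Q$ one bounded by $(n/(\gamma\rho))^{O(1)}$. They may change from line to line, and their exponents do not depend on $c$. Put
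\[
\eta=\delta+\rho+n^{-1/4}.
\]
By~\eqref{cond}, a large $c$ makes $P\eta$ smaller than any fixed negative power of $N$. For fixed $a>0$, it also makes $Q\beta^{-a}$ smaller than any fixed negative power of $n$. We choose $c$ last.

\subsection{Key lemmas}
Let $\omega_k=2\arcsin(\nu_k/(2\sqrt\beta))$ and $\mathcal D(\x)=\nabla f(\x)+\rho(I_n-\tW)\x$. Define
\begin{align*}
\uv^r&=-\tfrac1\beta\mathcal D(\x^r)+\sqrt{2\tau(r/\beta)/\beta}\;\bm\xi^r,\\
\z_k^r&=\hat\x_k^0+\sum_{s<r}e^{-\iota\omega_k(s+1)}\hat\uv_k^s,\qquad
\bm\zeta_k^r=\sum_{s<r}e^{-\iota\omega_k(s+1)}\sqrt{2\tau(s/\beta)/\beta}\;\hat{\bm\xi}_k^s .
\end{align*}
The vectors $\hat{\bm\xi}_k^s$ are independent with law $\Nor(0,I_p/n)$.

\begin{lemma}\label{L1}
If Assumption~\ref{AM} holds and $\rho\le\beta$, then
\begin{align}
\hat\x_k^r&=\re\big[(1+\iota\tan(\omega_k/2))\,e^{\iota\omega_kr}\z_k^r\big],\label{exact}\\
\z^r&=\z^0-\frac1\beta\sum_{s<r}\big(\nabla_\z G(\z^s,s\omega)+\mathbf e^s\big)+\bm\zeta^r .\label{slow}
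\end{align}
Here $\|\mathbf e^s\|\le2\sqrt{\rho/\beta}\,(B_0+B_1\|\z^s\|)$, where $B_0$ and $B_1$ are a bound and a Lipschitz constant for $\mathcal D$ on the ball $\|\x\|_n\le2\|\z^s\|$, both in the norm $\|\cdot\|_n$.
\end{lemma}

The covariance carried by the amplitudes is $\Sigma[\z]=\frac12\sum_{k\ge1}\re(\z_k\z_k^*)$.

\begin{lemma}\label{L2}
Under the hypotheses of Theorem~\ref{T2}, $\Phi(\z)$ is the mean of $G(\z,\theta)$ over independent uniform phases $\theta_1,\dots,\theta_{n-1}$. If $\|\z\|^2\le10N^3$ and $\max_{k\ge1}\|\z_k\|\le n^{-1/3}$, then, with $\g$ and $S$ evaluated at $(\z_0,\Sigma[\z])$,
\[
\|\nabla_{\z_0}\Phi-\g\|\le P\eta,\qquad\|\nabla_{\z_k}\Phi-\tfrac12S\z_k\|\le P\eta\|\z_k\|\quad(k\ge1).
\]
\end{lemma}

Lemma~\ref{L2} applies only while no single mode is large. Since $S$ may be indefinite, a direct estimate would let a mode grow exponentially. The next lemma rules this out.

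\begin{lemma}\label{L3}
Let $S(t)$ be symmetric and piecewise continuous with $\|S(t)\|\le L$. Let $M(t,s)$ solve $\partial_tM=-\frac12S(t)M$ with $M(s,s)=I_p$. Suppose that $\Sigma(t)$ is symmetric and Lipschitz, $\Sigma(0)=0$, and $\dot\Sigma+\frac12(S\Sigma+\Sigma S)\succeq\frac a2I_p$ for some $a>0$. Then $\Sigma(t)\succeq0$, and
\[
\Sigma(t)\succeq\frac a{4L}I_p\quad(t\ge1/L),\qquad\|M(t,s)\|^2\le1+\frac{2L}a\|\Sigma(t)\|\quad(s\le t).
\]
\end{lemma}

Define the averaged amplitudes and their moments by
\[
\tz^r=\z^0-\frac1\beta\sum_{s<r}\nabla\Phi(\z^s)+\bm\zeta^r,\qquad\m^r=\tz^r_0,\qquad\Sigma^r=\Sigma[\tz^r],\qquad S^r=S(\m^r,\Sigma^r).
\]
The curve of Theorem~\ref{T2} starts at $(\m^0,0)$ and is defined by
\begin{align}\label{curve}
\dot\m(t)=-\g(\m^r,\Sigma^r),\qquad\dot\Sigma(t)=\tau(t)I_p-\tfrac12(S^r\Sigma^r+\Sigma^rS^r),\qquad r=\lfloor\beta t\rfloor .
\end{align}
We write $\tz(t)$, $\bm\zeta(t)$ and $S(t)$ for $\tz^r$, $\bm\zeta^r$ and $S^r$ at $r=\lfloor\beta t\rfloor$. From now on $M$ is the propagator of this $S(t)$.

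\begin{lemma}\label{L4}
Under the hypotheses of Theorem~\ref{T2}, with probability at least $1-1/N$ the following hold for all $0\le s\le t\le T$ and $r=\lfloor\beta t\rfloor$:
\begin{gather}
\|\tz^r\|^2\le10N^3,\qquad\max_{k\ge1}\|\tz_k^r\|\le n^{-1/3},\qquad\|\z^r-\tz^r\|\le\beta^{-1/11},\label{boot}\\
\|\m(t)-\m^r\|+\|\Sigma(t)-\Sigma^r\|\le P\eta,\qquad\|M(t,s)\|\le P,\label{close}\\
\sum_{k\ge1}\Big\|\tz_k(t)-\bm\zeta_k(t)+\frac12\int_0^tM(t,s)S(s)\bm\zeta_k(s)\,ds\Big\|^2\le(P\eta)^2 .\label{linear}
\end{gather}
\end{lemma}

\begin{lemma}\label{L5}
In the same setting, fix a constant $c'\ge1$ and an integer $r\in[\beta,\beta T]$. Put $h=N^{-c'}$ and $t=r/\beta$, and let $c$ be large in terms of $c'$. There are a deterministic $D\le N^2/h$, independent $\bm\chi_1,\dots,\bm\chi_n\sim\Nor(0,I_D)$ and a random $p\times D$ matrix $A$ such that
\[
\frac1n\sum_i\|\x_i^r-\m(t)-A\bm\chi_i\|^2\le Ph,\qquad\|AA^T-\Sigma(t)\|\le Ph .
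\]
These bounds hold on the event of Lemma~\ref{L4}, except on a set of probability at most $1/(2N)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{T2}}
Work on the event of Lemma~\ref{L4}. The right-hand sides of~\eqref{ode} are $P$-Lipschitz on the region visited. Hence~\eqref{curve} and~\eqref{close} give~\eqref{ode} with errors at most $P\eta\le1/N$. Lemma~\ref{L3} with $a=1/N$ gives $\Sigma(t)\succeq I_p/P$ for $t\ge1$.

Now apply Lemma~\ref{L5}. The matrix $A$ depends on the $\bm\chi_i$, so we need a uniform law of large numbers. Intersections of two half-spaces in $\R^D$ have VC dimension $O(D)$. The expected largest deviation between their empirical and true probabilities is therefore $O(\sqrt{D/n})$ \cite[Section~8.3]{vershynin}. The first two empirical moments of $(\bm\chi_i)$ have mean square error $O(D^2/n)$. By Markov's inequality, for large $c$ the list $(\bm\chi_i)$ is $h$-close to $\Nor(0,I_D)$ with probability at least $1-1/(2N)$.

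For large $c'$ we have $I_p/P\preceq AA^T\preceq PI_p$. Preimages of half-spaces under $\bm\chi\mapsto\m(t)+A\bm\chi$ are then half-spaces. So $(\m(t)+A\bm\chi_i)_i$ is $Ph$-close to $\Nor(\m(t),AA^T)$. By Pinsker's inequality, this law is within $Ph$ of $\Nor(\m(t),\Sigma(t))$ in total variation.

Passing to $\x_i^r$ changes the moments by at most $P\sqrt h$. It moves all but a fraction $P\sqrt h$ of the points by at most $h^{1/4}$. Shifting two half-spaces by $h^{1/4}$ changes the Gaussian probability of their intersection by at most $Ph^{1/4}$. Thus $\x^r$ is $Ph^{1/4}$-close to $\Nor(\m(t),\Sigma(t))$. Choose $c'$ so that $Ph^{1/4}\le1/N$, and then choose $c$. \qed

\subsection{Proof of Theorem~\ref{T3}}
In this proof $P_0$ denotes quantities bounded by $\Lambda^{O(1)}$ independently of $\tau_0$. Likewise $P_1$ denotes quantities bounded by $(\Lambda/\epsilon)^{O(1)}$ independently of $T$. We first choose $\tau_0\ge1$, then a large $T$, and set $N=T^2$. We work on the event of Theorem~\ref{T2} for $r=\beta T$, which has probability at least $1-2/N\ge1-\epsilon$.

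The Gaussian moment formulas give
\begin{align}\label{psi}
\Psi(0,\Sigma)=\tfrac13H(3\Sigma)+\tfrac16\sum_jb_j^2,\qquad S_0(\Sigma):=S(0,\Sigma)=C+\sum_j(3\av_j^T\Sigma\av_j-b_j)\av_j\av_j^T,
\end{align}
and also
\[
S=S_0+3\sum_j(\av_j^T\m)^2\av_j\av_j^T,\qquad\g=S_0\m+\sum_j(\av_j^T\m)^3\av_j .
\]
By Cauchy--Schwarz, $\sum_j(\av_j^T\Sigma\av_j)^2\ge\Lambda^{-3}(\tr\Sigma)^2$ for $\Sigma\succeq0$. Taking $\Sigma$ of rank one shows that $\sum_j\|\av_j\|^2\av_j\av_j^T\succeq\Lambda^{-3}I_p$. Hence, for $\Sigma\succeq0$,
\begin{align}\label{coer}
\tr(S\Sigma)\ge\tr(S_0\Sigma)\ge3\Lambda^{-3}(\tr\Sigma)^2-P_0\tr\Sigma,\qquad S_0\succeq\big(3\Lambda^{-3}\lambda_{\min}(\Sigma)-P_0\big)I_p .
\end{align}
Steps 1 and 2 take place on the largest initial time interval on which $\|\m\|\le T^{-1/2}$. Step 3 shows that this interval is $[0,T]$.

\emph{Step 1: high noise.} Lemma~\ref{L3} gives $\Sigma\succeq0$. By~\eqref{ode} and~\eqref{coer},
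\[
\tfrac d{dt}\tr\Sigma\le2p\tau_0-3\Lambda^{-3}(\tr\Sigma)^2+P_0\tr\Sigma .
\]
So $\tr\Sigma$, $\|S\|$ and $\|S_0\|$ are all at most some $L=P_0\sqrt{\tau_0}\ge1$. Lemma~\ref{L3} with $a=\tau_0$ gives $\Sigma\succeq(\sqrt{\tau_0}/P_0)I_p$ on $[1/L,T/2]$. Choose $\tau_0=\Lambda^{O(1)}$ so large that~\eqref{coer} yields $S_0\succeq0$ there. With $a=\tau_1$, the same lemma gives $\Sigma\succeq I_p/P_1$ for all $t\ge1$.

\emph{Step 2: cooling.} For $\tau\in[\tau_1,\tau_0]$ let $\mathcal F_\tau(\Sigma)=\Psi(0,\Sigma)-\frac\tau2\log\det\Sigma$. By~\eqref{psi}, this function is strictly convex, and it tends to infinity at infinity and at the boundary of the cone. Its minimizer is $\Sigma_\tau=Y_\tau/3$, and
\begin{align}\label{central}
S_0(\Sigma_\tau)=\tau\Sigma_\tau^{-1}.
\end{align}
Thus $\tr(S_0(\Sigma_\tau)\Sigma_\tau)=p\tau$. Then~\eqref{coer} gives $\Sigma_\tau\preceq P_1I_p$, and~\eqref{central} gives $\Sigma_\tau\succeq I_p/P_1$. So for $t\ge1$ both $\Sigma(t)$ and $\Sigma_\tau$ lie in a convex set $\{I_p/P_1\preceq\Sigma\preceq P_1I_p\}$, on which $\mathcal F_\tau$ is $(1/P_1)$-strongly convex.

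Put $\Delta=S_0-\tau\Sigma^{-1}=2\nabla\mathcal F_\tau(\Sigma)$ and $E(t)=\mathcal F_{\tau(t)}(\Sigma(t))-\min\mathcal F_{\tau(t)}$. Strong convexity gives $E\le P_1\|\Delta\|_F^2$ and $\|\Sigma-\Sigma_\tau\|_F^2\le P_1E$. Since $\|S-S_0\|\le P_0/T$,
\[
\dot\Sigma=-\tfrac12(\Delta\Sigma+\Sigma\Delta)+O(P_1/T).
\]
Both terms of $E$ are $P_1$-Lipschitz in $\tau$, and $|\dot\tau|\le2\tau_0/T$. Therefore, for $t\ge1$,
\[
\dot E\le-\tfrac12\tr(\Delta\Sigma\Delta)+P_1/T\le-E/P_1+P_1/T .
\]
As $E(1)\le P_1$, we obtain $E\le P_1/T$ for $t\ge T/2$, and so
\begin{align}\label{track}
\|\Sigma(t)-\Sigma_{\tau(t)}\|\le P_1/\sqrt T\qquad(t\ge T/2).
\end{align}
By~\eqref{central}, $S_0(\Sigma_\tau)\succeq I_p/P_1$. For large $T$, \eqref{track} therefore gives $S_0\succeq0$ for $t\ge T/2$ as well.

\emph{Step 3: the mean.} We have $\langle\m,\g\rangle\ge\m^TS_0\m$. Also $S_0\succeq-LI_p$ on $[0,1/L]$, and $S_0\succeq0$ afterwards. Hence $\|\m(t)\|\le eT/N=e/T<T^{-1/2}$, and the interval is all of $[0,T]$.

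\emph{Step 4: optimality.} By convexity and~\eqref{central}, every $\Sigma'\succeq0$ satisfies
\[
\Psi(0,\Sigma')\ge\Psi(0,\Sigma_{\tau_1})+\tfrac{\tau_1}2\tr\big(\Sigma_{\tau_1}^{-1}(\Sigma'-\Sigma_{\tau_1})\big)\ge\Psi(0,\Sigma_{\tau_1})-\tfrac{p\tau_1}2 .
\]
So $H(Y_{\tau_1})\le H^\star+\epsilon/2$ by~\eqref{psi}. Theorem~\ref{T2}, Step 3, \eqref{track} and Pinsker's inequality show that $\x^{\beta T}$ is $(P_1/\sqrt T)$-close to $\Nor(0,\Sigma_{\tau_1})$. The function $H$ is $P_1$-Lipschitz on the relevant set, so a large $T=(\Lambda/\epsilon)^{O(1)}$ gives all three statements. \qed

\section{Parameter Selection}\label{sec:par}

It remains to find networks that satisfy Assumption~\ref{AN} with $1/\gamma$ polynomial in $n$. Given the Laplacian $\mathcal L$ of a connected spanning subgraph with positive edge weights, put
\begin{align}\label{mix}
W=I_n-\mathcal L/\|\mathcal L\|,\qquad\tW=(I_n+W)/2 .
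\end{align}
These matrices satisfy Assumption~\ref{AM}. They also satisfy the mixing assumption of~\cite{peng} for every $\rho>0$.

\begin{prop}\label{Pnet}
Let Assumption~\ref{AF} hold. There is an absolute constant $c_1$ such that, in each case below, the matrices~\eqref{mix} satisfy Assumption~\ref{AN} with $\gamma=n^{-O(1)}$ and the stated $\delta$, with probability $1-O(1/n)$.
\begin{itemize}
\item (Hypercube) The graph is the hypercube with $n=2^d$ nodes. All edges in direction $j$ have weight $w_j$, where $w_1,\dots,w_d$ are independent and uniform on $\{1,\dots,n^6\}$. Then $\delta=0$.
\item (Path) The graph is the path with $n\ge p$ nodes, and its edge weights are independent and uniform on $[1-n^{-c_1},1+n^{-c_1}]$. The objectives satisfy $|f_i|\le\Lambda$ and are assigned to the nodes in uniformly random order. Then $\delta=O(\Lambda^5n^{-1/3})$.
\end{itemize}
\end{prop}

The proof is in the appendix. The second case applies to every network with a Hamiltonian path, including rings and grids, and it covers independent identically distributed objectives. The parameters can now be chosen in sequence.

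\begin{algorithm}[H]
\caption{Parameter Selection}
\begin{algorithmic}[1]
\State Input: $\Lambda$ and $\epsilon$
\State Take $\tau(\cdot)$, $T$ and $N$ from Theorem~\ref{T3}
\State Take a network from Proposition~\ref{Pnet} with $n\ge N^c$ and $\delta\le N^{-c}$
\State Draw the edge weights and define $W,\tW$ by~\eqref{mix}
\State Set $\rho=N^{-c}$ and $\beta=\lceil(n/(\gamma\rho))^c\rceil$
\end{algorithmic}
\end{algorithm}

A network of size $n=(\Lambda/\epsilon)^{O(1)}$ suffices, and then the number of iterations is $\beta T=(\Lambda/\epsilon)^{O(1)}$.

\section{Examples}

Consider Max-Cut on $p$ vertices, with weights $w_{jk}\ge0$ normalized by $\sum_{j<k}w_{jk}=1$. This graph is unrelated to the communication network. Put
\[
\kappa(\x)=\frac14\sum_{j<k}w_{jk}(x_j-x_k)^2 .
\]
For $\mathbf s\in\{\pm1\}^p$, $\kappa(\mathbf s)$ is the weight of the cut defined by $\mathbf s$. Its maximum $\mathrm{OPT}$ is at least $1/2$. The usual smooth penalty formulation is
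\begin{align}\label{cut}
F(\x)=K\sum_{j=1}^p(x_j^2-1)^2-\kappa(\x),\qquad K\ge1 .
\end{align}

Local guarantees give no information here. On the box $\|\x-\mathbf s\|_\infty\le1/4$ we have $|\partial_j\kappa|\le5/4$ and $\nabla^2\kappa\preceq I_p$. The penalty has outward derivative at least $21K/16$ on each face, and Hessian at least $(11K/4)I_p$. So each of the $2^p$ boxes contains a strict local minimizer of $F$, including the boxes of the empty cut.

\begin{cor}\label{Ccut}
Let $\epsilon\in(0,1)$ and $K=32/\epsilon^2$. Give each vertex term and each edge term of~\eqref{cut}, multiplied by $n$, to an arbitrary agent. On a hypercube with $n=(p/\epsilon)^{O(1)}$ agents there are matrices, step-sizes and a noise schedule, depending only on $p$ and $\epsilon$, with the following property. After $r=(p/\epsilon)^{O(1)}$ iterations of Algorithm~\ref{alg} started at the origin,
\[
\frac1n\sum_{i=1}^n\kappa\big(\sign(\x_i^r)\big)\ge(\alpha_{\rm GW}-\epsilon)\,\mathrm{OPT}
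\]
with probability at least $1-\epsilon$. Here $\sign(0)=1$.
\end{cor}

\begin{proof}
The objective has the form~\eqref{class} with $C=-\nabla^2\kappa$, $\av_j$ equal to $(4K)^{1/4}$ times the $j$th unit vector, and $b_j=2\sqrt K$. We have $|F|,|f_i|/n\le4Kp+1$ and $\langle\nabla F(\x),\x\rangle\ge\|\x\|^2-3Kp$. So $\Lambda=5Kp$ is admissible. Fix hypercube weights for which Proposition~\ref{Pnet} holds; this does not involve the $f_i$. Apply Theorem~\ref{T3} with accuracy $\epsilon'=\epsilon/12$.

Write $Y=Y_{\tau_1}$ and $\kappa[Y]=\frac14\sum_{j<k}w_{jk}(Y_{jj}+Y_{kk}-2Y_{jk})$. Since $H^\star\le-\mathrm{OPT}$,
\[
K\sum_j(Y_{jj}-1)^2-\kappa[Y]\le-\mathrm{OPT}+\epsilon' .
\]
Let $u=\max_j|Y_{jj}-1|$. Then $\kappa[Y]\le1+u$, so $Ku^2\le1+u$, and hence $u\le\sqrt{2/K}=\epsilon/4$. The correlation matrix $Y'$ of $Y$ differs from $Y$ by at most $u$ in each entry. Therefore $\kappa[Y']\ge\mathrm{OPT}-\epsilon'-u$.

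Under $\Nor(0,Y/3)$, coordinates $j$ and $k$ have different signs with probability $\arccos(Y'_{jk})/\pi$, which is at least $\alpha_{\rm GW}(1-Y'_{jk})/2$ by~\cite{gw}. This event is a disjoint union of two intersections of two half-spaces. The average cut is thus at least
\[
\alpha_{\rm GW}\,\kappa[Y']-2\epsilon'\ge\alpha_{\rm GW}\mathrm{OPT}-\epsilon/2\ge(\alpha_{\rm GW}-\epsilon)\mathrm{OPT}.\qedhere
\]
\end{proof}

\begin{remark}
Real phase retrieval is the case $C=0$, $b_j=(\av_j^T\x^\star)^2$ of~\eqref{class}. Suppose the $\av_j$ are independent standard Gaussian vectors and $J$ is a large constant multiple of $p$. Then, with high probability, $\x^\star(\x^\star)^T$ is the only positive semidefinite matrix that fits the data~\cite{candes}. Since $H$ has compact sublevel sets in the cone, the empirical matrix in Theorem~\ref{T3} converges in probability to $\x^\star(\x^\star)^T$ as $\epsilon\to0$. It therefore identifies the global minimizers $\pm\x^\star$ of $F$.
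\end{remark}

\section{CONCLUSIONS}
When its primal step-size is very small, TT-EXTRA descends a smoothed objective. A large dual step-size removes the smoothing. For quartic problems on suitable large networks, a small dual step-size and added noise make the smoothing Gaussian. For the class~\eqref{class}, the smoothed problem is the semidefinite relaxation, and the local estimates are its randomized roundings. We have not obtained polynomial bounds for general smooth objectives or general networks, nor practical values of the exponents. We also do not treat saddle escape in the consensus regime of~\cite{peng}.

\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{L1}}
Fix $k$ and put $a=\nu_k^2/\beta=2-2\cos\omega_k$. In mode $k$, Algorithm~\ref{alg} reads
\[
\hat\x_k^{r+1}=\hat\x_k^r-\hat\y_k^r/\beta+\hat\uv_k^r,\qquad\hat\y_k^{r+1}/\beta=\hat\y_k^r/\beta+a\hat\x_k^{r+1}.
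\]
The initial state is the one that an input $\hat\uv_k^{-1}=\hat\x_k^0$ produces from rest. So $\hat\x_k^r=\sum_{s=-1}^{r-1}h_{r-1-s}\hat\uv_k^s$, where $h_0=1$, $h_1=1-a$ and $h_{j+1}=(2-a)h_j-h_{j-1}$. This recursion is solved by
\[
h_j=\frac{\cos(\omega_k(j+\frac12))}{\cos(\omega_k/2)}=\re\big[(1+\iota\tan(\omega_k/2))e^{\iota\omega_kj}\big],
\]
which proves~\eqref{exact}.

By the chain rule, $\nabla_{\z_k}G(\z,\theta)=e^{-\iota\theta_k}\widehat{\mathcal D(X)}_k$ with $X=X(\z,\theta)$. Hence~\eqref{slow} holds with
\[
\mathbf e_k^s=e^{-\iota\omega_k(s+1)}\widehat{\mathcal D(\x^s)}_k-e^{-\iota\omega_ks}\widehat{\mathcal D(X)}_k,\qquad X=X(\z^s,s\omega).
\]
We have $\omega_k\le\pi/3$ and $\tan(\omega_k/2)\le\omega_k\le2\sqrt{\rho/\beta}$. By~\eqref{exact}, $\x^s$ and $X$ lie in the stated ball, and $\|\x^s-X\|_n\le2\sqrt{\rho/\beta}\,\|\z^s\|$. The bound on $\mathbf e^s$ follows. \qed

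\subsection{Proof of Lemma~\ref{L2}}
As a function of $\theta$, $G$ is a combination of characters $e^{\iota q\cdot\theta}$ with $\sum_k|q_k|\le4$. By non-resonance, only $q=0$ survives the time average. This proves the first claim.

The penalty in $G$ averages to $\frac\rho{4n}\sum_{k\ge1}v_k^T(I_n-\tW)v_k\|\z_k\|^2$. It contributes at most $\rho\|\z_k\|$ to $\nabla_{\z_k}\Phi$ and nothing to $\nabla_{\z_0}\Phi$.

Put $\m=\z_0$ and $\mathbf o_\ell=\re(e^{\iota\theta_\ell}\z_\ell)$ for $\ell\ge1$. These vectors are independent and symmetrically distributed, with covariances $\Sigma_\ell=\frac12\re(\z_\ell\z_\ell^*)$. Since $\nabla f_i$ is cubic,
\[
\nabla_{\z_0}\Phi=\frac1n\sum_i\E\nabla f_i(X_i)=\nabla F(\m)+\frac12\sum_{\ell\ge1}\nabla^3F_{0\ell}(\m)[\Sigma_\ell].
\]
This is within $P\delta$ of $\g$, because $\sum_\ell\tr\Sigma_\ell\le P$.

For $k\ge1$, the $f_i$ contribute $\frac1n\sum_iv_k(i)\E[e^{-\iota\theta_k}\nabla f_i(X_i)]$ to $\nabla_{\z_k}\Phi$. Expand $\nabla f_i$ in powers of $v_k(i)\mathbf o_k$. The terms of degree zero and two have mean zero, and $\E[e^{-\iota\theta_k}\mathbf o_k]=\z_k/2$. Since $\nabla^2f_i$ is quadratic, the contribution equals
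\[
\frac12\Big(\nabla^2F_{k0}(\m)+\frac12\sum_{\ell\ne0,k}\nabla^4F_{k\ell}[\Sigma_\ell]\Big)\z_k+\frac16\E\big[e^{-\iota\theta_k}\nabla^4F_{kk}[\mathbf o_k\mathbf o_k^T]\,\mathbf o_k\big].
\]
The last term has norm at most $P\|\z_k\|^3\le Pn^{-2/3}\|\z_k\|$. The matrix in parentheses is within $P(\delta+n^{-2/3})$ of $S$, where $n^{-2/3}$ accounts for the indices $\ell=k$ and $\ell=n-k$. \qed

\subsection{Proof of Lemma~\ref{L3}}
For any symmetric Lipschitz $\Gamma(t)$, variation of constants gives
\begin{align}\label{duh}
\Gamma(t)=M(t,s)\Gamma(s)M(t,s)^T+\int_s^tM(t,u)\big(\dot\Gamma+\tfrac12(S\Gamma+\Gamma S)\big)(u)\,M(t,u)^Tdu .
\end{align}
Also $M(t,u)M(t,u)^T\succeq e^{-L(t-u)}I_p$. Taking $\Gamma=\Sigma$ and $s=0$ gives $\Sigma(t)\succeq\frac a{2L}(1-e^{-Lt})I_p$, which proves the two lower bounds.

Now take $\Gamma=\Sigma+\frac a{2L}I_p$. Then $\dot\Gamma+\frac12(S\Gamma+\Gamma S)\succeq\frac a2I_p+\frac a{2L}S\succeq0$. So~\eqref{duh} gives
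\[
\tfrac a{2L}M(t,s)M(t,s)^T\preceq M(t,s)\Gamma(s)M(t,s)^T\preceq\Sigma(t)+\tfrac a{2L}I_p ,
\]
which is the bound on $M$. \qed

\subsection{Proof of Lemma~\ref{L4}}
Let $r_*$ be the first iteration at which~\eqref{boot} fails, or $\beta T$ if that is smaller. It is a stopping time, and $r_*\ge1$. We show that, with the stated probability, all conclusions hold up to and including iteration $r_*$. This forces $r_*=\beta T$.

\emph{Step 1: noise.} Each real coordinate of $\bm\zeta^r$ is a Gaussian martingale whose increments have variance at most $2N/(n\beta)$. By the Gaussian maximal inequality and a union bound, with probability at least $1-1/(2N)$,
\begin{align}\label{noise}
\max_{k,\ r\le\beta T}\|\bm\zeta_k^r\|\le n^{-2/5},\qquad\|\bm\zeta^r-\bm\zeta^s\|\le\beta^{-1/10}\quad\text{for }s\le r\le\min\{s+\beta^{3/4},\beta T\}.
\end{align}
Indeed, the two failure probabilities are at most $Pn\exp(-n^{1/5}/P)$ and $Q\beta^2\exp(-\beta^{1/20}/Q)$.

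\emph{Step 2: averaging.} For $s<r_*$ we have $\|\z^s\|\le P$. On this region $\mathcal D$, $\nabla_\z G$ and $\nabla\Phi$ are bounded by $Q$ and are $Q$-Lipschitz. By Lemma~\ref{L1}, for $r\le r_*$,
\[
\z^r-\tz^r=-\frac1\beta\sum_{s<r}\big(\nabla_\z G(\z^s,s\omega)-\nabla\Phi(\z^s)\big)+O(Q\beta^{-1/2}).
\]
Cut the sum into blocks of $\lceil\beta^{3/4}\rceil$ terms, the last possibly shorter. By~\eqref{slow} and~\eqref{noise}, $\z^s$ moves by at most $Q\beta^{-1/10}$ within a block. Freezing it at the start of each block thus costs $Q\beta^{-1/10}$ in total.

For frozen $\z$, the summand is a combination of at most $(2n)^4$ sequences $e^{\iota s\,q\cdot\omega}$ with $1\le\sum_k|q_k|\le4$, and the coefficients are bounded by $Q$. Since $\omega_k=\sqrt{\rho\mu_k/\beta}+O((\rho/\beta)^{3/2})$,
\begin{align}\label{div}
\tfrac12\gamma\sqrt{\rho/\beta}\le|q\cdot\omega|\le1 .
\end{align}
Each geometric sum is therefore at most $Q\sqrt\beta$. There are at most $T\beta^{1/4}+1$ blocks, so
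\[
\|\z^r-\tz^r\|\le Q\beta^{-1/4}+Q\beta^{-1/10}\le\beta^{-1/11}.
\]
This is the third bound in~\eqref{boot}.

\emph{Step 3: moments.} For $s<r_*$, the definition of $r_*$ alone gives $\|\nabla\Phi(\z^s)-\nabla\Phi(\tz^s)\|\le Q\beta^{-1/11}\le1/n$. By Lemma~\ref{L2}, for $k\ge1$,
\begin{align}\label{mode}
\tz_k^{s+1}=\tz_k^s-\frac1\beta\Big(\frac12S^s\tz_k^s+\bm\varepsilon_k^s\Big)+\bm\zeta_k^{s+1}-\bm\zeta_k^s,\qquad\|\bm\varepsilon_k^s\|\le P\eta\|\tz_k^s\|+\frac1n .
\end{align}
Here $\bm\varepsilon_k^s$ is determined before $\bm\xi^s$ is drawn, and $\sum_k\|\bm\varepsilon_k^s\|^2\le(P\eta)^2$.

The noise increments in~\eqref{mode} are independent over $k$. Each is a complex number of modulus one times a real centered Gaussian vector with covariance $2\tau(s/\beta)I_p/(n\beta)$. Expanding the definition of $\Sigma^{s+1}$ gives
\[
\Sigma^{s+1}-\Sigma^s=\frac1\beta\Big(\tau(s/\beta)I_p-\frac12(S^s\Sigma^s+\Sigma^sS^s)+O(P\eta)\Big)+\Xi^s ,
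\]
where $\Xi^s$ has conditional mean zero. The part of $\Xi^s$ that is linear in the noise has conditional second moment at most $P/(n\beta)$, because $\sum_k\|\tz_k^s\|^2\le P$. The quadratic part has second moment at most $P/(n\beta^2)$. By Doob's inequality for the stopped martingale,
\[
\max_{r\le r_*}\Big\|\sum_{s<r}\Xi^s\Big\|\le n^{-1/4}
\]
with probability at least $1-Pn^{-1/2}\ge1-1/(2N)$. From now on we assume this and~\eqref{noise}. Comparison with~\eqref{curve} gives $\|\Sigma(t)-\Sigma^r\|\le P\eta$ for $t\le r_*/\beta$ and $r=\lfloor\beta t\rfloor$. Lemma~\ref{L2} and the bound on $\bm\zeta_0$ likewise give $\|\m(t)-\m^r\|\le P\eta$.

\emph{Step 4: total size.} Gaussian integration by parts gives
\begin{align}\label{stein}
\langle\g,\m\rangle+\tr(S\Sigma)=\E\langle\nabla F(\x),\x\rangle,\qquad\x\sim\Nor(\m,\Sigma).
\end{align}
At $(\m^s,\Sigma^s)$ this is at least $-N$. So for $t<r_*/\beta$,
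\[
\tfrac d{dt}\big(\tfrac12\|\m(t)\|^2+\tr\Sigma(t)\big)\le N+N^2+P\eta .
\]
For $r\le r_*$ it follows that
\[
\|\tz^r\|^2=\|\m^r\|^2+2\tr\Sigma^r\le N^2+2N(N+N^2)+P\eta\le10N^3 .
\]
This is the first bound in~\eqref{boot}.

\emph{Step 5: individual modes.} By Step 3,
\begin{align}\label{forced}
\dot\Sigma(t)+\tfrac12\big(S(t)\Sigma(t)+\Sigma(t)S(t)\big)=\tau(t)I_p+O(P\eta)\succeq\tfrac1{2N}I_p .
\end{align}
Lemma~\ref{L3} therefore gives $\|M(t,s)\|\le P$ for $s\le t\le r_*/\beta$.

Since the agents start at a common point, $\tz_k^0=0$ for $k\ge1$. Summing~\eqref{mode} gives
\[
\tz_k(t)=\bm\zeta_k(t)+\mathbf d_k(t)-\frac12\int_0^tS(s)\tz_k(s)\,ds ,
\]
where $\mathbf d_k$ collects the $\bm\varepsilon_k^s$ and one incomplete step. With $Z_k=\max_{r\le r_*}\|\tz_k^r\|$, we have $\|\mathbf d_k(t)\|\le P(\eta Z_k+1/n)$ and $\sum_k\|\mathbf d_k(t)\|^2\le(P\eta)^2$. Solving this linear equation,
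\[
\tz_k(t)=(\bm\zeta_k+\mathbf d_k)(t)-\frac12\int_0^tM(t,s)S(s)(\bm\zeta_k+\mathbf d_k)(s)\,ds .
\]
This proves~\eqref{linear}. With~\eqref{noise}, it also gives $Z_k\le P(n^{-2/5}+\eta Z_k)$. Since $P\eta\le1/2$, we get $Z_k\le Pn^{-2/5}\le n^{-1/3}$, which is the remaining bound in~\eqref{boot}. \qed

\subsection{Proof of Lemma~\ref{L5}}
Choose multiples $0=t_0<\dots<t_B=t$ of $1/\beta$ whose gaps lie in $[h,3h]$. Put $D=pB\le N^2/h$ and $M_j=M(t,t_j)$.

In~\eqref{linear}, replace $\bm\zeta(s)$ by $\bm\zeta(t_j)$ on each interval $[t_j,t_{j+1})$. The integral of the norm of this change has expectation at most $P\sqrt h$. By Markov's inequality it is at most $P\sqrt h$ with probability at least $1-1/(6N)$. Since $\partial_sM(t,s)=\frac12M(t,s)S(s)$, summation by parts gives
\begin{align}\label{parts}
\sum_{k\ge1}\Big\|\tz_k^r-\sum_{j=1}^BM_j\big(\bm\zeta_k(t_j)-\bm\zeta_k(t_{j-1})\big)\Big\|^2\le Ph .
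\end{align}

For $0\le k<n$ and $1\le j\le B$, write
\[
\re\big[e^{\iota\omega_kr}(\bm\zeta_k(t_j)-\bm\zeta_k(t_{j-1}))\big]=\sigma_{jk}\hat{\bm\chi}_{kj},\qquad
\sigma_{jk}^2=\frac2\beta\sum_{s=\beta t_{j-1}}^{\beta t_j-1}\tau(s/\beta)\cos^2\big(\omega_k(r-s-1)\big).
\]
Let $\sigma_j^2=\int_{t_{j-1}}^{t_j}\tau\ge h/N$. For $k\ge1$, Abel summation and~\eqref{div}, applied to the frequency $2\omega_k$, give $|\sigma_{jk}^2-\sigma_j^2|\le Q\beta^{-1/2}$. Hence $|\sigma_{jk}-\sigma_j|\le Q\beta^{-1/4}$ for $k\ge1$, and every $\sigma_{jk}$ is positive.

The $\hat{\bm\chi}_{kj}$ are independent with law $\Nor(0,I_p/n)$. Stack them over $j$ to form $\hat{\bm\chi}_k\in\R^D$, and put
\[
\bm\chi_i=\sum_kv_k(i)\hat{\bm\chi}_k,\qquad A=[\,\sigma_1M_1\ \cdots\ \sigma_BM_B\,].
\]
By orthogonality of the modes, the $\bm\chi_i$ are independent with law $\Nor(0,I_D)$. The map $s\mapsto M(t,s)$ is $P$-Lipschitz, so~\eqref{duh} and~\eqref{forced} give
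\[
AA^T=\int_0^t\tau(s)M(t,s)M(t,s)^Tds+O(Ph)=\Sigma(t)+O(Ph).
\]

By Markov's inequality, $\|\hat{\bm\chi}_0\|^2\le6ND/n$ and $\|\bm\chi\|_n^2\le6ND$ with probability at least $1-1/(3N)$. The $M_j$ are real, so~\eqref{exact}, \eqref{boot} and~\eqref{parts} give
\[
\sum_{k\ge1}\|\hat\x_k^r-A\hat{\bm\chi}_k\|^2\le Ph .
\]
For the zero mode, \eqref{boot} and~\eqref{close} give $\|\hat\x_0^r-\m(t)-A\hat{\bm\chi}_0\|^2\le Ph$ when $c$ is large. Adding the two bounds and using Parseval's identity completes the proof. \qed

\subsection{Proof of Theorem~\ref{T1}}
The map $\nabla_\z G$ is $(l+\rho)$-Lipschitz in $\z$, and it is continuous and periodic in $\theta$. The time average defining $\Phi$ is the Haar average over the closure of $\{s\nu\}$ in the torus. So $\nabla\Phi$ is Lipschitz. For each fixed $\z$, it is the limit of the averages of $\nabla_\z G(\z,s\nu)$ over long windows of $s$, uniformly in the position of the window.

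By~\eqref{slow} and Gr\"onwall's inequality, $\z^r$ is bounded uniformly in $\beta$ and $r\le\beta T$. Hence $\mathbf e^r=O(\beta^{-1/2})$. Also $r\omega-r\nu/\sqrt\beta=O(\beta^{-1/2})$ in this range. We claim that
\[
\max_{r\le\beta T}\Big\|\frac1\beta\sum_{s<r}\nabla_\z G\big(\z(s/\beta),s\omega\big)-\int_0^{r/\beta}\nabla\Phi(\z(t))\,dt\Big\|\to0 .
\]
Cut $[0,T]$ into intervals of length $h$ and freeze $\z(t)$ on each. This, and the omission of one incomplete interval, costs $O(h)$. On each complete interval, the sum is $h$ times a Riemann approximation, of mesh $\beta^{-1/2}$, to an average over a window of length $h\sqrt\beta$. Letting $\beta\to\infty$ and then $h\to0$ proves the claim. Gr\"onwall's inequality now gives $\max_r\|\z^r-\z(r/\beta)\|\to0$, and~\eqref{exact} gives the first statement.

For the second, let $X'_i=X_i-\z_0$. The time average of $X'$ is zero, and that of $\|X'\|_n^2$ is $\frac12\sum_{k\ge1}\|\z_k\|^2$. Therefore $\sum_{k\ge1}\re(\z_k^*\nabla_{\z_k}\Phi)$ is the time average of
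\[
\frac1n\sum_i\big\langle\nabla f_i(X_i)-\nabla f_i(\z_0)+\rho((I_n-\tW)X')_i,\ X_i'\big\rangle ,
\]
which is at least $(\rho\lambda-l)\|X'\|_n^2$. Hence $\frac d{dt}\sum_{k\ge1}\|\z_k\|^2\le-(\rho\lambda-l)\sum_{k\ge1}\|\z_k\|^2$. \qed

\subsection{Proof of Corollary~\ref{Csec}}
Take $N=T$ large, and let $P_2$ denote quantities bounded by $(\Lambda/\tau)^{O(1)}$ independently of $T$. Work on the first event of Theorem~\ref{T2}. Lemma~\ref{L3} gives $\Sigma\succeq0$. By~\eqref{stein} and Assumption~\ref{AF}, $V=\frac12\|\m\|^2+\tr\Sigma$ satisfies
\[
\dot V\le-V/\Lambda+\Lambda+p\tau+(\sqrt{2V}+p)/N .
\]
So $V\le P_2$ and $\|S\|\le P_2$. Lemma~\ref{L3} then gives $\Sigma\succeq I_p/P_2$ for $t\ge1$.

For such $t$, the function $\mathcal F=\Psi(\m,\Sigma)-\frac\tau2\log\det\Sigma$ has absolute value at most $P_2$. With $\Delta=S-\tau\Sigma^{-1}$,
\[
\dot{\mathcal F}\le-\|\g\|^2-\tfrac12\tr(\Delta\Sigma\Delta)+P_2/N .
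\]
Hence $\int_1^T(\|\g\|^2+\|\Delta\|^2)\,dt\le P_2$. The exceptional times thus have measure at most $1+P_2/\epsilon^2$, which is at most $\epsilon T$ for a suitable $T=(\Lambda/(\tau\epsilon))^{O(1)}$. \qed

\subsection{Proof of Proposition~\ref{Pnet}}
We may assume that $n$ is large. There are at most $(2n)^4$ vectors $q$ to consider.

\emph{Hypercube.} For $U\subseteq\{1,\dots,d\}$ put $w(U)=\sum_{j\in U}w_j$. The Walsh function $i\mapsto(-1)^{\sum_{j\in U}i_j}$ is an eigenvector of $\mathcal L$ with eigenvalue $2w(U)$. Its entries are $\pm1$, so $F_{k\ell}=F$ for all $k,\ell$.

Fix $q$, supported on distinct nonempty sets $U_1,\dots,U_a$ with $a\le4$, and consider
\[
\Pi(w)=\prod_{\text{signs}}\Big(\pm q_{U_1}\sqrt{w(U_1)}\pm\dots\pm q_{U_a}\sqrt{w(U_a)}\Big).
\]
This product is even in each square root. It is therefore a polynomial in $w$ with integer coefficients and degree at most $8$.

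To see that $\Pi\ne0$, choose a positive $w$ for which the numbers $\alpha_j=w(U_j)/|U_j|$ are distinct. Along the ray $w+s\bm1$, each factor is a nontrivial combination of the functions $\sqrt{s+\alpha_j}$. These are linearly independent, because their derivatives at $s=0$ form a scaled Vandermonde matrix. So every factor is a nonzero analytic function on the positive orthant, and so is their product.

By the Schwartz--Zippel lemma, $\Pi(w)=0$ with probability at most $8/n^6$. Otherwise $|\Pi(w)|\ge1$. Each of the at most $16$ factors has absolute value at most $4\sqrt{dn^6}$, so each has absolute value at least $n^{-O(1)}$. A union bound over $q$ and the estimate $\|\mathcal L\|\le2dn^6$ prove non-resonance.

\emph{Path: non-resonance.} With unit weights, the eigenvalues of $\mathcal L$ are $s_k^2$, where $s_k=2\sin\frac{\pi k}{2n}$. For $k\ge1$ the modes are $v_k(i)=\sqrt2\cos\frac{\pi k(i-1/2)}n$. The eigenvalues are at least $4/n^2$ apart. Write the weights as $1+hu_e$ with $h=n^{-c_1}$ and $u_e$ uniform on $[-1,1]$, for $1\le e<n$. Perturbation theory for simple eigenvalues shows that the modes change by at most $hn^{O(1)}$. It also shows that $\sum_kq_ks_k$ changes by
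\[
h\sum_e\phi_eu_e+O(h^2n^{O(1)}),\qquad\phi_e=\frac1{2n}\sum_kq_ks_k\Big(1-\cos\frac{2\pi ke}n\Big).
\]

Regard $\phi$ as a function on $\mathbb Z_n$, with $\phi_0=0$. Pick $k$ with $q_k\ne0$ and put $\vartheta=\pi k/(2n)$. The $k$th Fourier coefficient of $\phi$ is
\[
-\frac1{2n}(q_k\sin\vartheta+q_{n-k}\cos\vartheta).
\]
If it vanished, $\tan\vartheta$ would be rational. Then $e^{2\iota\vartheta}$ would be a root of unity in $\mathbb Q(\iota)$, so $\vartheta=\pi/4$ and $k=n-k$. In that case, however, the coefficient is nonzero.

The expression in parentheses is $(q_k^2+q_{n-k}^2)^{1/2}\sin(\vartheta-\psi)$, where $\psi$ comes from a fixed finite list and $e^{\iota\psi}$ is algebraic. Baker's theorem~\cite[Theorem~3.1]{baker} states that a nonzero combination of fixed logarithms of algebraic numbers, with integer coefficients bounded by $B\ge2$, has modulus at least $B^{-O(1)}$. Applied to $\iota\pi$ and $\iota\psi$, it gives $|\sin(\vartheta-\psi)|\ge n^{-O(1)}$. Thus $\max_e|\phi_e|\ge n^{-c_2}$ for an absolute constant $c_2$.

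Conditioning on all but the corresponding $u_e$ shows that
\[
\Big|\sum_kq_ks_k+h\sum_e\phi_eu_e\Big|\le hn^{-c_2-6}
\]
has probability at most $n^{-6}$. For large $c_1$, the remainder $O(h^2n^{O(1)})$ is less than half of this threshold. A union bound over $q$ proves non-resonance.

\emph{Path: even sampling.} For large $c_1$, the perturbation changes each $F_{k\ell}$ by $O(\Lambda/n)$, so we may use the unperturbed modes. They satisfy $v_k(i)^2\le2$, which gives $|F_{k\ell}|\le5\Lambda$ after perturbation. For $k\ge1$ we have $v_k(i)^2=1+\cos\frac{2\pi k(i-1/2)}n$. Hence $\frac1n\sum_iv_k(i)^2v_\ell(i)^2=1$ whenever $\ell\notin\{k,n-k\}$.

For such a pair, each coefficient of $F_{k\ell}-F$ has mean zero under the random order, and a transposition changes it by $O(\Lambda/n)$. Maurey's inequality~\cite{maurey} states that a function of a uniform permutation, which changes by at most $b$ under each transposition, deviates from its mean by $s$ or more with probability at most $2\exp(-\Omega(s^2/(nb^2)))$. Take $s=\Lambda n^{-1/3}$, and apply a union bound over the $n^2$ pairs and the at most $(p+1)^4$ coefficients. This gives $\delta=O(\Lambda^5n^{-1/3})$. \qed

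\end{document}
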